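# LG-Scale: Polynomial-Time Learning of Linear Generative Models near the Parameter-Counting Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an estimator, LG-Scale, for the law of the solution of $Lx=z$. Here $z$ is unobserved white Gaussian noise and $L$ is an unknown member of a known $D$-dimensional space of $d\times d$ matrices. The space is arbitrary, and the only condition on $L$ is that its singular values lie in a known interval $[1/\kappa,\kappa]$. Given $N$ samples with $Nd\ge D\log^2(2\kappa Nd)$, LG-Scale returns a precision matrix whose expected Rényi divergence from the truth, per coordinate, is $O\big(\sqrt{D/(Nd)}\,\log(2\kappa Nd)\big)$. Its number of real arithmetic operations is polynomial in $N$, $d$ and $\log\kappa$. One sample therefore suffices once its entries outnumber the parameters by a large enough logarithmic factor.

With unlimited computation the worst-case rate is $D/(Nd)$, up to a logarithm. Assuming the conjectured hardness of detecting a two-component Gaussian mixture, we show that polynomial-time estimators cannot improve the exponent $1/2$. LG-Scale returns a sum of squares of operators. Unless NP = RP, no polynomial-time method that returns a single operator has vanishing error for all spaces.

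## 1 Introduction

Many high-dimensional signals are the response of an unknown linear system to an unobserved source. Examples are physical fields, spatial autoregressions (Whittle, 1954) and structural equations with feedback. Often only one snapshot exists, so the system must be restricted to a smaller family.

For tensor data, the Sylvester model takes the system to be a Kronecker sum of symmetric factors (Wang et al., 2020). Wang and Hero (2021) fit it by SG-PALM, which minimizes a convex surrogate that keeps only the diagonal of the operator inside the log-determinant. They link the model to Poisson and convection-diffusion equations and propose it for estimating differential equations from data. Their aim is to close a "Statistical-to-Computational-to-Interpretable gap". Their statistical theorem is stated under eigenvalue and incoherence conditions, for a sample size that grows with the dimension.

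Physical operators soon leave this family. Convection destroys symmetry, variable coefficients destroy the Kronecker structure, and mesh refinement makes the condition number grow. What survives is that the operator is *linear in its coefficients*. We ask whether this alone permits efficient learning from about as many numbers as there are coefficients.

The obstacle is the term $\log|\det L|$ in the likelihood, which is not concave. Earlier work avoids it in several ways.

- For symmetric positive definite $L$ the likelihood is concave (Rayas et al., 2022).
- Efficient estimators exist for Kronecker-sum precision matrices (Greenewald et al., 2019), Kronecker products (Franks et al., 2021) and local precision operators (Chen and Sanz-Alonso, 2024). See also the survey of Wang et al. (2022).
- For spatial autoregressions of growing order, Gupta and Robinson (2018) analyze the global maximizer. For cyclic structural equations, Drton et al. (2019) give a local ascent method.
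- Boullé et al. (2026) identify general dictionaries of operators from one experiment, but there the source is observed.

One can also fit a precision matrix in the span of all products of dictionary elements, at the cost of up to order $D^2$ parameters. We know of no earlier polynomial-time estimator that handles every dictionary with $Nd$ nearly linear in $D$.

Write $\gamma=D/(Nd)$. Our contributions are the following.

1. A polynomial-time algorithm whose output has, in expectation, nearly the likelihood of the best operator in the dictionary with singular values in $[1/\kappa,\kappa]$ (Theorem 4.2).
2. An error bound $O(\sqrt\gamma\,\log(2\kappa Nd))$ per coordinate for every dictionary, with extensions to misspecified models and subgaussian sources (Theorem 4.1).
3. Lower bounds that separate the three goals named by Wang and Hero (Theorems 5.1–5.3), as summarized below.

| Estimator | Worst-case error per coordinate, up to logarithms | Lower bound assumes |
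|---|---|---|
| Unrestricted | $\gamma$ | nothing |
| Polynomial time | $\sqrt\gamma$ (exponent optimal) | Hypothesis P, Section 5.2 |
| Polynomial time, returns one operator | at least a constant | NP ≠ RP |

These results concern the law of the data. The operator itself is in general not identifiable, and we make no claim about support recovery.

## 2 Background and Notation

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\preceq$ for the semidefinite order. The letters $C,c$ denote positive absolute constants that may change between lines.

### 2.2 The Linear Generating Equation

A *dictionary* is a linear space $\mathcal V\subset\mathbb R^{d\times d}$ of dimension $D$, given by a basis. For $\kappa\ge1$, let $\mathcal V_\kappa$ be the set of its members with all singular values in $[1/\kappa,\kappa]$. We assume this set is nonempty. The linear generative (LG) model is
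$$Lx_i=z_i,\qquad i=1,\dots,N,\qquad L\in\mathcal V_\kappa, \tag{1}$$
with independent, unobserved $z_i\sim\mathcal N(0,I_d)$. Its precision matrix is $\Omega=L^TL$. Put
$$S=\frac1N\sum_ix_ix_i^T,\qquad \ell(\Omega')=\log\det\Omega'-\operatorname{tr}(S\Omega'),$$
$$\gamma=\frac D{Nd},\qquad \beta=\log(2\kappa Nd).$$
The log-likelihood is $\frac N2\ell$ plus a constant.

### 2.3 The Loss

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Omega^{-1}\Omega'$. The Rényi divergence of order $1/2$ between the two centered Gaussian laws is
$$\Delta(\Omega',\Omega)=\log\det\frac{\Omega'+\Omega}2-\frac12\log\det(\Omega'\Omega)=\sum_j\log\frac{1+\lambda_j}{2\sqrt{\lambda_j}} .$$
It is invariant under linear changes of coordinates, so it measures relative error at all scales. The total divergence cannot be expected to vanish with one sample, and we study $\Delta/d$.

**Lemma 2.1.** *For positive definite $\Omega,\Omega'$ and every $\sigma>0$,*
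$$\big\|(I+\sigma^2\Omega')^{-1}-(I+\sigma^2\Omega)^{-1}\big\|_F^2\le C\sum_j\min\{1,(\lambda_j-1)^2\}\le C'\Delta(\Omega',\Omega).$$

Thus a small $\Delta/d$ means that $\Omega'$ nearly whitens the data in all but a small fraction of directions. It also means that $\Omega'$ approximates the Wiener filter, in normalized Frobenius norm, at every level $\sigma$ of observation noise.

## 3 The LG-Scale Algorithm

The obvious convex relaxation replaces $L^TL$ by a sum of squares $\sum_aM_a^TM_a$ with $M_a\in\mathcal V$. This can overfit badly.

For example, let $d=pk$ and let $\mathcal V$ be spanned by $I$ and the matrices $(e_1e_a^T)\otimes I_k$, $a\le p$. Then $D=p+1$, but the sums of squares are all matrices $P\otimes I_k$ with $P\succeq0$. One sample from $L=I$ consists of $k$ vectors in $\mathbb R^p$. The maximizer of $\ell$ over $\kappa^{-2}I\preceq P\preceq\kappa^2I$ equals $\kappa^2I$ on their orthogonal complement. For $\kappa=2$ and $k\le p/2$ the loss is therefore at least $cd$, even when $d$ is of order $D^2$.

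In this example $k$ equations account for all $d$ variables. We prevent this by letting an adversary downweight overloaded equations.

Fix an integer $r\ge2$ and set
$$\mu=\frac1{r\kappa^2},\qquad \Lambda=\log\frac{2d}{\mu^2},\qquad R=\lceil24r\Lambda\rceil . \tag{2}$$
Note that $\Lambda>2$. Let $V_1,\dots,V_D$ be an orthonormal basis of $\mathcal V$ for the inner product
$$\langle M,M'\rangle_*=\operatorname{tr}\big(M(S+\mu I)M'^T\big).$$
The optimization variable ranges over the symmetric $D\times D$ matrices in
$$\mathcal Q=\Big\{Q:\ \operatorname{tr}Q=d,\ \ Q\succeq\frac d{rD}I\Big\}.$$
Given a spectral decomposition $Q=\sum_aq_av_av_a^T$, put $M_a=\sqrt{q_a}\sum_b(v_a)_bV_b$. These operators are orthogonal for $\langle\cdot,\cdot\rangle_*$, and
$$\sum_a\|M_a\|_*^2=d,\qquad\sum_a\|M_a\|_F^2\le d/\mu. \tag{3}$$
For a weight matrix $0\prec Y\preceq I_d$, define
$$B=B(Q,Y)=\mu I+\sum_{a,b}Q_{ab}V_a^TYV_b=\mu I+\sum_aM_a^TYM_a,$$
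$$f(Q,Y)=\log\det B+r\operatorname{tr}(Y-I-\log Y), \tag{4}$$
$$\mathcal T_Q(Y)=\Big(I+\frac1r\sum_aM_aB^{-1}M_a^T\Big)^{-1}.$$
The function $f$ is concave in $Q$. The fixed points of $\mathcal T_Q$ are its stationary points in $Y$.

**Algorithm 1 (LG-Scale).** *Input:* $\mathcal V,S,\kappa,r$. Set $Q_1=(d/D)I$.

1. For $t=1,\dots,T$:
   - *Scaling.* Start from $Y=I$. While $\log\det Y-\log\det\mathcal T_{Q_t}(Y)>1/r$, replace $Y$ by $\mathcal T_{Q_t}(Y)$. Call the result $Y_t$.
   - *Update.* Let $Q_{t+1}$ be the Frobenius projection of $Q_t+\eta\nabla_Qf(Q_t,Y_t)$ onto $\mathcal Q$.
2. Select the $t$ with the largest $f(Q_t,Y_t)$, and form the operators $M_a$ of $Q_t$.
3. *Rounding.* Draw independent uniform signs $\varepsilon_{ia}$ and put $G_i=\sum_a\varepsilon_{ia}M_a$ for $i\le R$.

*Output:* $\hat\Omega=\mu I+\frac1R\sum_{i=1}^RG_i^TG_i$.

Several ingredients have earlier sources. Minimizing (4) over $Y$ is a softened form of the capacity of operator scaling (Gurvits, 2004; Garg et al., 2020). Expressions of this type describe limiting log-determinants of random matrices (Hachem et al., 2007; Mai and Speicher, 2024). Cohen et al. (2015) downweight rows to reduce their leverage, and Barvinok (1999) approximates permanents by random determinants. Here these ideas are combined into a likelihood relaxation with a finite-sample rounding inequality (Lemma B.4).

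### 3.1 Choice of Step Size

We take $\eta=d/(r^3D^2)$ and $T=2r^4D^2$. The gradient has entries
$$(\nabla_Qf)_{ab}=\operatorname{tr}(B^{-1}V_a^TYV_b).$$
It is a Gram matrix, hence positive semidefinite, and $\langle\nabla_Qf,Q\rangle=\operatorname{tr}(I-\mu B^{-1})\le d$. The lower bound on $Q$ therefore gives
$$\|\nabla_Qf\|_F\le\operatorname{tr}\nabla_Qf\le rD. \tag{5}$$
This bound involves neither the data nor $\kappa$, so no line search is needed.

### 3.2 Computational Complexity

We count real arithmetic operations and charge cubic cost for a symmetric eigendecomposition. Each scaling loop makes at most $rd\Lambda$ replacements (Lemma B.2), at cost $O(Dd^3)$ each. The projection reduces to projecting eigenvalues onto a simplex. Since $D\le d^2$, the total cost is $O(Nd^2+r^5\Lambda D^3d^4)$.

Below we use $r\le5\sqrt{Nd}$, so the cost is polynomial in $N$, $d$ and $\log\kappa$. We have not optimized this polynomial.

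## 4 Convergence Analysis

We state the statistical guarantee first and then the optimization guarantee behind it. Proofs are in the Appendix. Let $\mathrm{KL}(\Omega,\Omega')$ denote $\mathrm{KL}\big(\mathcal N(0,\Omega^{-1})\,\|\,\mathcal N(0,\Omega'^{-1})\big)$.

**Theorem 4.1.** *Let $\mathcal V$ be any dictionary and suppose $\beta^2\gamma\le1$. Run LG-Scale with $r=1+\lceil1/(\beta\sqrt\gamma)\rceil$.*

*(a) Suppose the $x_i$ are independent $\mathcal N(0,\Omega^{-1})$ with $\operatorname{tr}\Omega^{-1}\le\kappa^2d$. Then*
$$\frac1d\,\mathbb E\,\Delta(\hat\Omega,\Omega)\le\frac1d\min_{L\in\mathcal V_\kappa}\mathrm{KL}(\Omega,L^TL)+C\beta\sqrt\gamma .$$
*Under model (1) the trace condition holds and the first term vanishes.*

*(b) Suppose (1) holds with sources whose entries are independent, centered, of unit variance and of subgaussian norm at most $K$. Then*
$$\frac1d\,\mathbb E\,\Delta(\hat\Omega,L^TL)\le C_K\beta^2\sqrt\gamma .$$

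The case $N=1$ is included. No symmetry, sparsity, incoherence or identifiability is required, and $\kappa$ enters only through its logarithm.

**Theorem 4.2.** *For every dictionary, every $S\succeq0$ and every integer $r\ge2$, the output of LG-Scale satisfies*
$$\mathbb E_\varepsilon\,\ell(\hat\Omega)\ \ge\ \max_{L\in\mathcal V_\kappa}\ell(L^TL)-\frac{7d+\kappa^{-2}\operatorname{tr}S}{r},$$
*where the expectation is over the signs in the rounding step.*

The maximum on the right is the global optimum of the nonconvex problem. The output uses about $r\Lambda$ operators, so $r$ trades optimization error, of order $1/r$ per coordinate, against estimation error, of order $r\Lambda^2\gamma$. Balancing the two gives the square root in Theorem 4.1.

## 5 Examples and Limits

### 5.1 Examples

In these examples $\kappa$ and $N$ are at most polynomial in $d$.

- **Sylvester models.** Kronecker sums $\Psi_1\oplus\dots\oplus\Psi_K$ of arbitrary $d_k\times d_k$ factors have $D\le\sum_kd_k^2$. One $n\times n\times n$ tensor gives error $O(n^{-1/2}\log n)$ per coordinate.
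- **Differential equations.** Consider $-\nabla\cdot(a\nabla u)+b\cdot\nabla u+cu$ in a fixed space dimension, with each coefficient expanded in $m$ known functions. Any discretization that is linear in the coefficients has $D=O(m)$, whatever the mesh. With a white discrete source, one snapshot on $d$ nodes gives vanishing error when $m=o(d/\log^2d)$.
- **Feedback systems.** A Gaussian structural equation model on a known directed graph with $sd$ edges and unknown independent error variances has $D=(s+1)d$. Cycles are allowed. The error vanishes when $N\gg(s+1)\log^2d$.

### 5.2 Optimality of the Rate

The benchmark without computational constraints follows from standard arguments.

**Theorem 5.1.** *Assume model (1). A maximizer $\hat L$ of the likelihood over any fixed closed subset of $\mathcal V_\kappa$ containing $L$ satisfies $\mathbb E\,\Delta(\hat L^T\hat L,\Omega)/d\le C\beta\gamma$. If $D$ divides $d$ and $\kappa\ge10\sqrt D$, there is a dictionary on which every estimator has worst-case risk $\mathbb E\,\Delta/d\ge c\gamma$.*

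So LG-Scale starts to succeed at the right sample size, up to logarithms. To explain its slower rate we use an average-case problem. For a unit vector $\theta\in\mathbb R^p$ and $\sigma=p^{-2}$, let $P_\theta$ be the equal mixture of the two laws
$$\mathcal N\big(\pm\sqrt{1-\sigma^2}\,\theta,\ I-(1-\sigma^2)\theta\theta^T\big).$$

**Hypothesis P.** *Fix any $\alpha\in(0,1)$ and draw $\theta$ uniformly. No randomized polynomial-time test with $\lceil p^{2-\alpha}\rceil$ samples distinguishes $P_\theta$ from $\mathcal N(0,I_p)$ with both error probabilities at most $1/4$ for all large $p$.*

This hypothesis is unproved. It is supported by the low-degree lower bounds of Mao and Wein (2021) and Davis et al. (2021). Lattice methods solve the noiseless problem, but their known guarantees do not reach inverse-polynomial $\sigma$ (Zadik et al., 2022; Diakonikolas and Kane, 2022). We take the test and the estimator in the same model of computation.

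**Theorem 5.2.** *Assume Hypothesis P and fix $\alpha,A>0$. No polynomial-time estimator guarantees*
$$\mathbb E\,\Delta(\hat\Omega,\Omega)/d\le A\beta^A\gamma^{1/2+\alpha}$$
*for all instances of (1). This remains true when $N=1$, $\kappa=2$ and $L-I$ is skew-symmetric.*

The estimator may return any positive definite matrix. The proof turns a learner into a distinguisher, a strategy used by Daniely et al. (2014) and, for sparse regression, by Buhai et al. (2024).

### 5.3 Physical Interpretability

Up to the small ridge $\mu I$, the fitted energy $x^T\hat\Omega x$ is the mean squared residual of $R=O(\gamma^{-1/2})$ equations $G_ix$. Each $G_i$ lies in the dictionary and inherits its stencil. One would prefer a single equation, but in general this cannot be found efficiently.

**Theorem 5.3.** *There is an absolute $\epsilon_0>0$ with the following property. Suppose a randomized polynomial-time algorithm, given a rational dictionary and polynomially many samples from (1) to polynomially many digits, always returns $\hat L\in\mathcal V$ with $\mathbb E\,\Delta(\hat L^T\hat L,\Omega)\le\epsilon_0d$. Then NP = RP. This remains true when $\kappa=2$ and $L-I$ is skew-symmetric.*

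For operators known to be symmetric positive definite, as in the Poisson equation, the estimator of Theorem 5.1 solves a convex program. The three goals are then compatible. Theorems 5.2 and 5.3 show that adding a skew-symmetric part, the algebraic form of convection, is enough to separate them.

## 6 Conclusion

Linearity in the coefficients suffices to learn the law of a white-noise-driven system, per coordinate, in polynomial time. The data requirement is the parameter count times logarithmic factors in the size and conditioning. The exponent of the rate is optimal under Hypothesis P, and the use of several equations is necessary unless NP = RP. A practical implementation, and a proof of Theorem 5.2 from a worst-case assumption, remain open.

## References

- Barron, A. and Cover, T. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- Barvinok, A. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. *Random Struct. Algorithms*, 1999.
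- Boullé, N., Halikias, D., Otto, S. and Townsend, A. One-shot identification of analytic systems. arXiv:2611.30470, 2026.
- Buhai, R.-D., Ding, J. and Tiegel, S. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.
- Chen, J. and Sanz-Alonso, D. Precision and Cholesky factor estimation for Gaussian processes. arXiv:2412.08820, 2024.
- Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.
- Daniely, A., Linial, N. and Shalev-Shwartz, S. From average case complexity to improper learning complexity. *STOC*, 2014.
- Davis, D., Díaz, M. and Wang, K. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.
- Diakonikolas, I. and Kane, D. Non-Gaussian component analysis via lattice basis reduction. *COLT*, 2022.
- Drton, M., Fox, C. and Wang, Y. S. Computation of maximum likelihood estimates in cyclic structural equation models. *Ann. Statist.*, 2019.
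- Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583, 2021.
- Garg, A., Gurvits, L., Oliveira, R. and Wigderson, A. Operator scaling: theory and applications. *Found. Comput. Math.*, 2020.
- Greenewald, K., Zhou, S. and Hero, A. Tensor graphical lasso (TeraLasso). *JRSS B*, 2019.
- Gupta, A. and Robinson, P. Pseudo maximum likelihood estimation of spatial autoregressive models with increasing dimension. *J. Econometrics*, 2018.
- Gurvits, L. Classical complexity and quantum entanglement. *JCSS*, 2004.
- Hachem, W., Loubaton, P. and Najim, J. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.*, 2007.
- Håstad, J. Some optimal inapproximability results. *J. ACM*, 2001.
- Mai, T. and Speicher, R. Fuglede–Kadison determinants of matrix-valued semicircular elements. Preprint, 2024.
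- Mao, C. and Wein, A. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
- Rayas, A., Anguluri, R. and Dasarathy, G. Learning the structure of large networked systems obeying conservation laws. *NeurIPS*, 2022.
- Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
- Wang, Y. and Hero, A. SG-PALM: a fast physically interpretable tensor graphical model. *ICML*, 2021.
- Wang, Y., Jang, B. and Hero, A. The Sylvester graphical lasso (SyGlasso). *AISTATS*, 2020.
- Wang, Y., Sun, Z., Song, D. and Hero, A. Kronecker-structured covariance models for multiway data. *Statistics Surveys*, 2022.
- Whittle, P. On stationary processes in the plane. *Biometrika*, 1954.
- Zadik, I., Song, M. J., Wein, A. and Bruna, J. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

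## Appendix

Section A proves Lemma 2.1. Section B proves Theorems 4.1 and 4.2. Section C proves Theorems 5.1–5.3.

## A Properties of the Loss

The function $\log\frac{1+\lambda}{2\sqrt\lambda}$ vanishes only at $\lambda=1$, has positive second derivative there, and diverges at $0$ and $\infty$. This gives the second inequality of Lemma 2.1.

For the first, rescale both matrices so that $\sigma=1$, and write $\Omega'=\Omega^{1/2}U\Omega^{1/2}$. Suppose $k$ eigenvalues of $U$ lie outside $[1/2,2]$. Replace them by $1$ to obtain $U_0$, and set $\Omega''=\Omega^{1/2}U_0\Omega^{1/2}$.

The matrix $(I+\Omega')^{-1}-(I+\Omega'')^{-1}$ has rank at most $k$ and norm at most $1$, so its squared Frobenius norm is at most $k$. Also
$$(I+\Omega'')^{-1}-(I+\Omega)^{-1}=\big[(I+\Omega'')^{-1}\Omega^{1/2}\big](I-U_0)\big[\Omega^{1/2}(I+\Omega)^{-1}\big].$$
Both brackets have norm at most $1$, because $\Omega\preceq2\Omega''$. Finally, $k+\|I-U_0\|_F^2\le4\sum_j\min\{1,(\lambda_j-1)^2\}$. ∎

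## B Proofs of Theorems

### B.1 Proof of Theorem 4.1

We combine Theorem 4.2 with a covering argument in the style of Barron and Cover (1991). With $\mu,\Lambda$ as in (2) and any integer $R\ge1$, define the nonrandom class
$$\mathcal F_R=\Big\{\mu I+\frac1R\sum_{i=1}^RG_i^TG_i:\ G_i\in\mathcal V,\ \|G_i\|_F^2\le d/\mu\Big\}.$$

**Lemma B.1.** *Let $\hat\Omega$ be any estimator with values in $\mathcal F_R$. For data as in Theorem 4.1(a),*
$$2\,\mathbb E\Delta(\hat\Omega,\Omega)\le\mathbb E[\ell(\Omega)-\ell(\hat\Omega)]+\frac{8RD\Lambda}N+\frac{3d}r .$$
*For data as in Theorem 4.1(b), with $\Omega=L^TL$,*
$$\mathbb E\Delta(\hat\Omega,\Omega)\le\mathbb E[\ell(\Omega)-\ell(\hat\Omega)]+\frac{C_KRD\Lambda^2}N+\frac{3d}r .$$

*Proof.* In both cases $\mu\,\mathbb E\operatorname{tr}S\le d/r$.

*Discretization.* Let $\rho=\sqrt{d/\mu}$. The Frobenius ball of radius $\rho$ in $\mathcal V$ contains a $\mu/(2r\rho)$-net of size at most $(6rd/\mu^2)^D\le e^{2D\Lambda}$. On this ball,
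$$\|G^TG-G'^TG'\|_1\le2\rho\|G-G'\|_F.$$
Hence $\mathcal F_R$ contains a $(\mu/r)$-net $\mathcal M$ in trace norm with $\log|\mathcal M|\le2RD\Lambda$.

On matrices $\succeq\mu I$, the function $\log\det$ is $\mu^{-1}$-Lipschitz in trace norm. For $j\in\{1,2\}$, put
$$\Xi_j(\Omega')=\ell(\Omega')-\ell(\Omega)+j\Delta(\Omega',\Omega).$$
Up to a term not involving $\Omega'$, this equals $(1-j/2)\log\det\Omega'+j\log\det(\Omega'+\Omega)-\operatorname{tr}(S\Omega')$. Moving to the nearest net point changes it by at most $2/r+\mu\operatorname{tr}S$, whose mean is at most $3d/r$.

Suppose that $\mathbb Ee^{sN\Xi_j(\Omega')}\le1$ for some $s>0$ and all $\Omega'\in\mathcal M$. Bounding a maximum of exponentials by their sum and applying Jensen's inequality gives
$$\mathbb E\,\Xi_j(\hat\Omega)\le\frac{2RD\Lambda}{sN}+\frac{3d}r. \tag{6}$$

*Gaussian data.* The geometric mean of the two densities integrates to $e^{-\Delta/2}$. Hence $\mathbb Ee^{N\Xi_2/4}=1$, and (6) with $s=1/4$ gives the first claim.

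*Subgaussian data.* For $\Omega'\in\mathcal F_R$, the matrix $U=L^{-T}\Omega'L^{-1}$ has eigenvalues $\lambda_j\le2d\kappa^2/\mu\le e^\Lambda$. Put
$$t=4\Lambda,\qquad P=\min(U,t)-I,\qquad\psi(\lambda)=\min(\lambda,t)-1-\log\lambda,$$
where the minimum acts on eigenvalues. For $0<\lambda\le e^\Lambda$,
$$\psi(\lambda)\ge\frac{(\min(\lambda,t)-1)^2}{2t}\qquad\text{and}\qquad\psi(\lambda)\ge2\log\frac{1+\lambda}{2\sqrt\lambda}.$$
For $\lambda\le t$ these follow from $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\max(1,\lambda))$ and $2\log\frac{1+\lambda}2\le\lambda-1$. For $\lambda>t$ they follow from $\psi(\lambda)\ge t/2$.

Since $U-I\succeq P$, we obtain
$$\Xi_1(\Omega')\le-\frac{\|P\|_F^2}{4t}+\frac1N\sum_i(\operatorname{tr}P-z_i^TPz_i).$$
The Hanson–Wright inequality (Rudelson and Vershynin, 2013), in moment generating form, states that
$$\mathbb Ee^{s(\operatorname{tr}P-z^TPz)}\le e^{C_Ks^2\|P\|_F^2}\qquad\text{when }s\|P\|\le c_K.$$
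As $\|P\|\le t$, a sufficiently small $s=c_K'/t$ gives $\mathbb Ee^{sN\Xi_1}\le1$. Now apply (6). ∎

By (3) and orthogonality, each $G_i$ in Algorithm 1 has $\|G_i\|_*^2=d$. Hence the output lies in $\mathcal F_R$. For fixed $L\in\mathcal V_\kappa$, Theorem 4.2 gives
$$\mathbb E[\ell(\Omega)-\ell(\hat\Omega)]\le\mathbb E[\ell(\Omega)-\ell(L^TL)]+8d/r.$$
The first term on the right is $2\,\mathrm{KL}(\Omega,L^TL)$ in case (a), and is zero for the true $L$ in case (b). Since $R\le25r\Lambda$, case (a) yields
$$\frac1d\mathbb E\Delta(\hat\Omega,\Omega)\le\frac1d\mathrm{KL}(\Omega,L^TL)+100r\Lambda^2\gamma+\frac6r.$$
Case (b) yields the bound $C_Kr\Lambda^3\gamma+11/r$. Our choice of $r$ satisfies $1\le r\beta\sqrt\gamma\le3$, so $r\le5\sqrt{Nd}$ and $\Lambda\le6\beta$. Both claims follow. ∎

### B.2 Proof of Theorem 4.2

The proof has three parts.

1. The scaling loop controls the load on each equation.
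2. Some iterate has a value of $f$ that competes with every single operator.
3. When the loads are controlled, rounding nearly preserves that value.

By (3), for $Q\in\mathcal Q$ and $0\prec Y\preceq I$,
$$\mu I\preceq B\preceq\frac{2d}\mu I,\qquad e^{-\Lambda}I\preceq\mathcal T_Q(Y)\preceq I. \tag{7}$$
Define the *load matrix*
$$W=Y^{1/2}\Big(\sum_aM_aB^{-1}M_a^T\Big)Y^{1/2}.$$

**Lemma B.2 (Scaling).** *The scaling loop stops after at most $rd\Lambda$ replacements. On exit, $e^{-\Lambda}I\preceq Y\preceq I$ and*
$$W=r(I-Y)+E\qquad\text{with}\qquad0\preceq E\preceq2I. \tag{8}$$

*Proof.* By (7), $\log\det Y$ stays in $[-d\Lambda,0]$. Each replacement lowers it by more than $1/r$, which bounds their number.

The map $\mathcal T_Q$ preserves the semidefinite order, since it combines increasing affine maps with two inversions. As $\mathcal T_Q(I)\preceq I$, induction gives $\mathcal T_Q(Y)\preceq Y$ throughout the loop.

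On exit, the matrix $Z=Y^{1/2}\mathcal T_Q(Y)^{-1}Y^{1/2}$ therefore satisfies $Z\succeq I$ and $\log\det Z\le1/r$. Hence $Z\preceq e^{1/r}I\preceq(1+2/r)I$. By definition $Z=Y+W/r$, so (8) holds with $E=r(Z-I)$. ∎

**Lemma B.3 (Ascent).** *For every $L\in\mathcal V_\kappa$,*
$$\max_{t\le T}f(Q_t,Y_t)-d\ge\ell(L^TL)-5d/r.$$

*Proof.* Write $L=\sum_a\theta_aV_a$, and put $\tau=|\theta|^2/d=\|L\|_*^2/d$. The matrix
$$Q^\circ=\Big(1-\frac1r\Big)\frac{\theta\theta^T}\tau+\frac d{rD}I$$
lies in $\mathcal Q$, and $B(Q^\circ,Y)\succeq(1-1/r)\tau^{-1}L^TYL$.

The function $y\mapsto\log y+r(y-1-\log y)$ is minimized at $y=1-1/r$, where it is at least $-1/r$. Also $\log(1-1/r)\ge-2/r$. So for *every* weight matrix $Y$,
$$f(Q^\circ,Y)\ge\log\det(L^TL)-d\log\tau-3d/r. \tag{9}$$

We now use the regret argument of Zinkevich (2003). Let $\nabla_t=\nabla_Qf(Q_t,Y_t)$. By concavity, nonexpansiveness of the projection and (5),
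$$f(Q^\circ,Y_t)-f(Q_t,Y_t)\le\langle\nabla_t,Q^\circ-Q_t\rangle\le\frac{\|Q_t-Q^\circ\|_F^2-\|Q_{t+1}-Q^\circ\|_F^2}{2\eta}+\frac{\eta r^2D^2}2.$$
Since $\|Q_1-Q^\circ\|_F^2\le2d^2$, the average over $t\le T$ is at most $d^2/(\eta T)+\eta r^2D^2/2=d/r$.

Combine this with (9) and with
$$d+d\log\tau\le d\tau=\operatorname{tr}(SL^TL)+\mu\|L\|_F^2\le\operatorname{tr}(SL^TL)+d/r.\qquad∎$$

**Lemma B.4 (Rounding).** *Suppose $Q\in\mathcal Q$ and $Y$ satisfies the conclusions of Lemma B.2. Then the matrix $\hat\Omega$ obtained by rounding $Q$ satisfies*
$$\mathbb E_\varepsilon\log\det\hat\Omega\ge f(Q,Y)-2d/r.$$

*Proof.* Put
$$A_a=Y^{1/2}M_aB^{-1/2},\qquad F_i=\sum_a\varepsilon_{ia}A_a,\qquad H=-\log Y.$$
Then $\sum_aA_a^TA_a=I-\mu B^{-1}$, $\sum_aA_aA_a^T=W$ and $0\preceq H\preceq\Lambda I$.

**Step 1: remove the weights.** Consider
$$X(s)=\mu B^{-1}+\frac1R\sum_iF_i^Te^{sH}F_i,\qquad\text{so that}\qquad X(1)=B^{-1/2}\hat\Omega B^{-1/2}.$$
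Diagonalizing $H$ and $B$ writes $X(s)$ as $\sum_me^{sh_m}w_mw_m^T$ with fixed vectors $w_m$. By Cauchy–Binet, $\det X(s)$ is a nonnegative combination of exponentials in $s$. Its logarithm is therefore convex, and
$$\log\det\hat\Omega-\log\det B\ge\log\det X+\operatorname{tr}(X^{-1}X'). \tag{10}$$
Here $X=X(0)$ and $X'=\frac1R\sum_iF_i^THF_i\succeq0$. We have $\mathbb EX=I$ and $\mathbb E\operatorname{tr}X'=\operatorname{tr}(HW)$. By (7), $X\succeq\mu B^{-1}\succeq e^{-\Lambda}I$.

**Step 2: bound the fluctuations.** For symmetric $P$,
$$F_1^TPF_1-\mathbb EF_1^TPF_1=\sum_{a<b}\varepsilon_{1a}\varepsilon_{1b}\big(A_a^TPA_b+A_b^TPA_a\big).$$
The sign products are orthonormal. So the expected squared Frobenius norm is at most
$$2\sum_{a,b}\|A_a^TPA_b\|_F^2=2\operatorname{tr}(PWPW)\le2\|P\|^2\|W\|_F^2.$$
Put $\omega=2\|W\|_F^2/R$. Taking $P=I$ and $P=H$, and averaging over $i$, gives
$$\mathbb E\|X-I\|_F^2\le\omega,\qquad\mathbb E\|X'-\mathbb EX'\|_F^2\le\Lambda^2\omega .$$

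For $x\ge e^{-\Lambda}$ we have $\log x\ge(x-1)-2\Lambda(x-1)^2$. This is immediate for $x\ge1$. For $x=1-u<1$ it follows from $\sum_{k\ge2}u^k/k\le u^2(\tfrac12-\log x)$. Hence
$$\mathbb E\log\det X\ge-2\Lambda\omega.$$
Next, $X^{-1}\succeq2I-X$ and $X'\succeq0$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}(X^{-1}X')\ge\mathbb E\operatorname{tr}X'-\mathbb E\langle X-I,X'-\mathbb EX'\rangle\ge\operatorname{tr}(HW)-\Lambda\omega .$$
Insert both bounds in (10). Since $R\ge24r\Lambda$,
$$\mathbb E\log\det\hat\Omega\ge\log\det B+\operatorname{tr}(HW)-\frac{\|W\|_F^2}{4r}. \tag{11}$$

**Step 3: use the load identity.** By (8),
$$\operatorname{tr}(HW)\ge r\operatorname{tr}\big(H(I-Y)\big),\qquad\frac{\|W\|_F^2}{4r}\le\frac r2\|I-Y\|_F^2+\frac{2d}r.$$
For $0<y\le1$,
$$-(1-y)\log y-\tfrac12(1-y)^2\ge y-1-\log y.$$
Indeed, this says $y\log y+1-y\ge\frac12(1-y)^2$. The left side of that inequality vanishes together with its derivative at $1$, and has second derivative $1/y\ge1$.

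Summing over the eigenvalues of $Y$ shows that the right side of (11) is at least $f(Q,Y)-2d/r$. ∎

Since $\|G_i\|_*^2=d$, we have $\operatorname{tr}(S\hat\Omega)\le d+\mu\operatorname{tr}S$ for every choice of signs. Applying Lemmas B.4 and B.3 to the selected iterate gives
$$\mathbb E_\varepsilon\ell(\hat\Omega)\ge\ell(L^TL)-7d/r-\mu\operatorname{tr}S$$
for all $L\in\mathcal V_\kappa$. This is Theorem 4.2. ∎

## C Proofs of the Limits

**Lemma C.1.** *There is an absolute $c_0>0$ with the following property. Let $n\ge4$, $d=kb$ and $Nb\le2n$. Draw $v_1,\dots,v_k$ independently from $\chi_n^2/n$, and set*
$$\Omega_v=\operatorname{diag}(1+1/v_j)\otimes I_b.$$
*Then every estimator based on $N$ samples from $\mathcal N(0,\Omega_v^{-1})$ and on independent randomness satisfies*
$$\mathbb P\{\Delta(\hat\Omega,\Omega_v)\le c_0d/n\}\le1/10.$$

*Proof.* The $j$th block of $(I+\Omega_v)^{-1}$ is $h_jI_b$, where $h_j=v_j/(1+2v_j)$. Let $\hat h_j$ be the mean diagonal entry of the same block of $(I+\hat\Omega)^{-1}$. By Lemma 2.1, the event in question implies
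$$|\hat h-h|^2\le Cc_0k/n. \tag{12}$$

The density of $h_j$ is $(1+2v)^2$ times the gamma density of $v_j$ at the corresponding point $v$. By Stirling's formula it is at most $C\sqrt n$. A ball of radius $\rho$ in $\mathbb R^k$ has volume at most $(C\rho/\sqrt k)^k$. So if $\hat h$ were independent of $h$, event (12) would have probability at most $p_0=(C\sqrt{c_0})^k$.

Now compare each observation with $\mathcal N(0,1/2)$. The variance ratio $2v_j/(1+v_j)$ lies between $1$ and $v_j$. Hence the mutual information between $v$ and the data is at most
$$\frac{Nbk}2\,\mathbb E(v_1-1-\log v_1)\le nk\log\mathbb E\frac1{v_1}=nk\log\frac n{n-2}\le4k.$$
Data processing, applied to the indicator of (12), bounds the probability of (12) by $(4k+\log2)/\log(1/p_0)$. This is at most $1/10$ for small $c_0$. ∎

### C.1 Proof of Theorem 5.1

For the upper bound, take $r=2Nd$, $R=1$ and $\hat\Omega=\mu I+\hat L^T\hat L\in\mathcal F_1$. By optimality of $\hat L$, we have $\ell(\hat\Omega)\ge\ell(\Omega)-\mu\operatorname{tr}S$. Lemma B.1 gives $\mathbb E\Delta(\hat\Omega,\Omega)\le CD\beta/N$. Since
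$$\hat L^T\hat L\preceq\hat\Omega\preceq(1+1/r)\hat L^T\hat L,$$
removing the ridge changes $\Delta$ by at most $d/r=1/(2N)$.

For the lower bound, put $b=d/D$ and $\mathcal V=\{\operatorname{diag}(y)\otimes I_b:y\in\mathbb R^D\}$. Apply Lemma C.1 with $k=D$ and $n=4Nb=4/\gamma$. By Markov's inequality, $\Omega_v^{1/2}\in\mathcal V_\kappa$ except with probability $3D/\kappa^2\le0.03$. So with probability at least $0.87$ the truth is in the model and $\Delta>c_0d\gamma/4$. ∎

### C.2 Proof of Theorem 5.2

We may assume $\alpha\le1/2$. Suppose such an estimator exists. We build a test from samples $a_1,\dots,a_k\in\mathbb R^p$, where $k=\lceil p^{2-\alpha}\rceil$.

The test puts the *directions* of the samples into the dictionary and their *lengths* into the data. Set
$$v_j=|a_j|^2/p,\qquad u_j=a_j/\sqrt{v_j},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Let $\mathcal V$ consist of the block-diagonal matrices with $j$th block
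$$(sI_2+\langle u_j,\vartheta\rangle J)\otimes I_p,\qquad(s,\vartheta)\in\mathbb R\times\mathbb R^p.$$
Almost surely $D=p+1$. Also $d=2pk$, so $\gamma\le1/k$ when $N=1$.

Draw one vector from $\mathcal N(0,\Omega_v^{-1})$, with block size $b=2p$, and run the estimator with $\kappa=2$. Answer "mixture" if it returns, within its time bound, a matrix with $\Delta(\hat\Omega,\Omega_v)\le c_0d/p$.

*Under $\mathcal N(0,I_p)$.* The $v_j$ are independent $\chi^2_p/p$ variables. They are independent of the directions, and hence of $\mathcal V$. By Lemma C.1 with $n=p$, the test errs with probability at most $1/10$.

*Under $P_\theta$.* With probability $1-o(1)$, for all $j$,
$$1/2\le v_j\le2,\qquad|\langle a_j,\theta\rangle^2-1|\le Cp^{-2}\log p.$$
Condition on such samples, and let $L$ correspond to $(s,\vartheta)=(1,\theta)$. Then $L-I$ is skew-symmetric, and the $j$th block of $L^TL$ is $(1+\langle a_j,\theta\rangle^2/v_j)I_b$. For large $p$ this gives $L\in\mathcal V_2$.

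All eigenvalues of $\Omega_v^{-1}L^TL$ are $1+O(p^{-2}\log p)$. This has two consequences.

- We have $\mathrm{KL}(\Omega_v,L^TL)=O(dp^{-4}\log^2p)=o(1)$. So the simulated vector is within $o(1)$ in total variation of a sample from (1).
- By monotonicity of $\log\det$, for every $\hat\Omega$,
$$|\Delta(\hat\Omega,\Omega_v)-\Delta(\hat\Omega,L^TL)|=O(dp^{-2}\log p)=o(d/p).$$

Since $(2-\alpha)(1/2+\alpha)\ge1+\alpha$ and $\beta=O(\log p)$, the assumed guarantee gives $\mathbb E\Delta(\hat\Omega,L^TL)=o(d/p)$ under (1). By Markov's inequality, the test answers "mixture" with probability $1-o(1)$. This contradicts Hypothesis P. ∎

### C.3 Proof of Theorem 5.3

It is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than $9/10$ of the clauses (Håstad, 2001).

Given such a formula with $m$ clauses, introduce a real unknown $t$, one unknown $w_i$ per variable, and two unknowns $g_c,g_c'$ per clause $c$. Write $l_{c1},l_{c2},l_{c3}$ for the literals of $c$, each of the form $\pm w_i$. Impose the linear equations
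$$l_{c1}+l_{c2}+l_{c3}=t+g_c+g_c'. \tag{13}$$
To each solution associate a block-diagonal matrix with six blocks $tI_2+yJ$ per clause, one for each of the six terms $y$ in (13). These matrices form a rational dictionary with $d=12m$.

Suppose the formula is satisfiable. Take $t=1$ and let $w_i=\pm1$ encode a satisfying assignment, with $+1$ for true. The left side of (13) is then $-1$, $1$ or $3$, so the equation can be met with $g_c,g_c'\in\{\pm1\}$. The resulting $L$ has $L-I$ skew-symmetric and $L^TL=2I$. Its samples can therefore be simulated without knowing the assignment.

Run the algorithm on samples from $\mathcal N(0,I/2)$. Call a block of $\hat L$ *good* if $|t^2+y^2-2|<1/5$. Every other block contributes at least an absolute constant to $\Delta(\hat L^T\hat L,2I)$. If the formula is satisfiable, this divergence is at most $2\epsilon_0d$ with probability at least $1/2$. For small $\epsilon_0$, fewer than $m/10$ blocks then fail to be good.

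Consider a clause whose six blocks are all good. The block with $y=t$ gives $|t^2-1|<1/10$. Hence each of the six terms satisfies $|y-\operatorname{sign}y|\le|y^2-1|<3/10$. Replacing the terms by their signs changes the difference of the two sides of (13) by less than $2$. Both sides become odd integers, so they remain equal.

The right side is then different from $-3\operatorname{sign}t$, so some literal has the sign of $t$. Declaring variable $i$ true when $w_it>0$ therefore satisfies more than $9m/10$ clauses.

Accept exactly when this assignment satisfies more than $9m/10$ clauses. The procedure never accepts a no-instance, and it accepts a satisfiable formula with constant probability. Hence NP = RP. ∎
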